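\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf The Worst-case Price of Privacy for Nonlinear Features in Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a Gaussian data set must be distorted, in the worst case, to protect sensitive features that depend on it in an arbitrary way. The privacy requirement is that of Tuo, Chen and Bhattacharya: almost surely, the posterior covariance of the features may fall below their prior covariance by no more than a tolerance kernel. Suppose the prior covariance has eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ relative to this kernel. Take the least mean squared Mahalanobis distortion over all randomized mappings of the data, and maximize it over sample sizes and over features with this covariance. We show that the result is the number of pairs $(i,j)$ with $\kappa_i>1$ and $\kappa_i(\kappa_j+\kappa_{j+1}+\cdots)>i$, up to universal factors in the distortion and in the tolerance. Unless the constraint is vacuous, it is finite exactly when the eigenvalues are summable. If the owner also knows the features, only the pairs with $i=1$ count, up to a further logarithmic factor. In particular, retaining half of the covariance of $k$ features has a worst-case price of order $k^2$, or of order $k$ if the owner knows them. Additive Gaussian noise can need a distortion proportional to the sample size for a single feature. We do not claim that our mappings are computationally efficient.
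\end{abstract}

\section{Introduction}\label{sec:intro}

This work asks how much accuracy a data owner must give up to keep a secret. The owner has fitted a Gaussian process (GP) model and will publish an obfuscated version of the training data. Certain quantities must remain uncertain to anyone who sees the release.

\citet{tuo} studied this problem when the protected quantities are values of the regression function and the obfuscation is additive Gaussian noise. They found the best noise covariance in closed form and extended it to a continuum of sensitive inputs. Everything in that solution is jointly Gaussian. The secrets that motivate it, however, include the maneuver practices, sensing performance and intent of a satellite operator. Such quantities are nonlinear functions of a trajectory, and may be discontinuous or only partly determined by the data. Their posterior covariance is random, and it must be controlled for almost every release. It is not evident that this can be done without damaging a fixed fraction of the data.

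In this work, we solve the general problem in the minimax sense. The features are any square-integrable process, and every randomized mapping of the data is allowed. Assuming that the covariance of the features can be diagonalized relative to the tolerance kernel, Theorem \ref{th:main} expresses the worst-case distortion as an explicit count of pairs of eigenvalues. The upper and lower bounds agree up to universal factors in the distortion and the tolerance. Hence a distortion that is bounded in the sample size can be guaranteed for a nonvacuous constraint exactly under a trace condition. Theorem \ref{th:informed} treats an owner who knows the values of the features, and is sharp up to an additional logarithm.

The key idea is to combine two ways of hiding. A coarse summary of the data can be made independent of the release, at a cost proportional to its information content. Given this summary, the conditional means of further statistics can be frozen at a constant cost each. All \emph{products} of the summary with these statistics then have frozen means, although the two costs are only added. A covariance matrix consists of products, so it can be protected for much less than the number of its entries.

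Section \ref{sec:notation} fixes the notation, and Section \ref{sec:formulation} formulates the problem and reviews earlier work. The results are stated in Section \ref{sec:meth}, illustrated in Section \ref{sec:ex} and discussed in Section \ref{sec:disc}. The proofs are in the Supplementary Material that follows.

\section{Notation for GP regression}\label{sec:notation}

Let $y_i=f(x_i)+e_i$ for $i=1,\ldots,n$, where $f$ is a GP with mean function $m$ and covariance function $K$, and the errors are $N(0,V)$ and independent of $f$. The data vector is $Y\sim N(M,C_Y)$, where $C_Y=K_{X,X}+V$ is assumed known and nonsingular. The predictor is
\[
\hat f(x)=m(x)+K_{x,X}C_Y^{-1}(Y-M).
\]
A release is a random message $W$, from which a user reconstructs $\hat Y=\E[Y|W]$. Its \emph{distortion} is
\begin{equation}\label{distortion}
\mathcal D(W)=\E\big[(Y-\hat Y)^TC_Y^{-1}(Y-\hat Y)\big].
\end{equation}
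This counts the degrees of freedom lost: it is $0$ for the raw data and $n$ for an empty release.

Other quadratic utility losses are controlled by (\ref{distortion}). The covariance $P$ of $C_Y^{-1/2}(Y-\hat Y)$ satisfies $0\le P\le I$ and $\Tr P=\mathcal D$. Thus $\E|Y-\hat Y|^2$, the loss used by \citet{tuo}, is at most the sum of the $\lceil\mathcal D\rceil$ largest eigenvalues of $C_Y$. Also, replacing $Y$ by $\hat Y$ changes $\hat f$ by at most $\mathcal D$ in expected squared norm in the reproducing kernel Hilbert space $\mathcal N_K$.

Since (\ref{distortion}) is affine invariant, from now on $Y$ has the standard Gaussian law $\gamma$ on $\RR^n$. Matrix inequalities are in the positive semi-definite order. We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert--Schmidt norms, and $\mathcal I$ for mutual information. The letters $c,C$ denote positive universal constants that may change between occurrences.

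\section{Inferential privacy formulation}\label{sec:formulation}

We work in the framework of \citet{calmon}, which measures privacy by the improvement that a release brings to an adversary's Bayes risk. For squared error averaged over releases, \citet{asoodeh} and \citet{wang} studied the trade-off with utility. The latter gave convex programs for protecting specified functions on finite alphabets. \citet{strack} and \citet{xu} described the most informative signals under independence and under more general constraints on posteriors. The closest work is \citet{tuo}, from which we take the almost sure matrix constraint and its kernel version. We know of no earlier characterization of the distortion that this constraint requires for non-Gaussian features.

Let $F=(F(s))_{s\in S}$ be a square-integrable process of \emph{sensitive features}, with covariance kernel $R$. Its joint law with $Y$ is arbitrary. This law and the mapping are known to the adversary. Given a positive semi-definite \emph{tolerance kernel} $H$, we require that
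\begin{equation}\label{constraint}
R_{S_0,S_0}-\Cov[F(S_0)|W]\le H_{S_0,S_0}\quad\text{almost surely, for every finite }S_0\subset S.
\end{equation}
For $F(s)=f(s)$ and additive Gaussian noise, this is the constraint of \citet{tuo}. By the law of total covariance, (\ref{constraint}) passes from $W$ to any function of $W$. The owner may therefore publish $\hat Y$ itself.

A mapping is \emph{data-only} if $W$ is generated from $Y$ and independent randomness. It is \emph{informed} if it may also use $F$, as when the features are statistics of the data or facts known to the owner. The worst-case price of privacy is
\[
\Pi=\sup_{n}\ \sup_{(Y,F):\ \Cov F=R}\ \inf\{\mathcal D(W): W\text{ is data-only and satisfies (\ref{constraint})}\}.
\]
We define $\Pi^\circ$ in the same way with informed mappings, so $\Pi^\circ\le\Pi$. An upper bound on a price applies to every design and every feature process with covariance $R$.

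\section{Methodology}\label{sec:meth}

\subsection{Finitely many sensitive features}

We begin with $k$ features, of whose covariance a fraction $1-\alpha$ must be retained.

\begin{theorem}\label{th:finite}
Let $R$ be a nonsingular $k\times k$ covariance matrix and $H=\alpha R$, with $0\le\alpha\le1/2$. Then
\[
\frac{k^2}{36}\le\Pi\le k(k+3),\qquad \frac k2\le\Pi^\circ\le Ck\log\big(1+\min\{k,1/\alpha\}\big).
\]
\end{theorem}

For fixed $\alpha>0$, an informed owner thus pays no more for arbitrary features than for the worst linear ones, up to a constant factor. Even at $\alpha=0$, where the posterior covariance equals the prior covariance, the informed price is $O(k\log(2k))$. The basic construction is as follows.

\begin{lemma}\label{lem:mask}
Let $Y\sim\gamma$, a random vector $Q$ with $\mathcal I(Y;Q)<\infty$, and an integrable $G\in\RR^p$ be jointly distributed. There is $W\sim\gamma$, generated from $(Y,Q)$ and independent randomness, such that $W$ is independent of $Q$,
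\[
\E[G|Q,W]=\E[G|Q],\qquad\text{and}\qquad \E|Y-W|^2\le2\Big(\sqrt{\mathcal I(Y;Q)}+\sqrt p\Big)^2 .
\]
In particular $\E[G|W]=\E G$ almost surely.
\end{lemma}

When $Q$ takes finitely many values, the release is obtained in three steps.
\begin{enumerate}[Step 1.]
\item Given $Q$, transport $Y$ to a vector $Y'$ whose conditional law is $\gamma$.
\item Bisect $\RR^n$ repeatedly into convex cells, so that the cell containing $Y'$ does not affect the mean of $G$ given $Q$.
\item Resample $Y'$ within its limiting cell.
\end{enumerate}
Both ingredients have precedents. Transport to a common law is used in fair data repair \citep{gordaliza}, and its cost is bounded by the inequality of \citet{talagrand}. The bisection is the localization method of \citet{payne} and \citet{lovasz}, in the form for several constraints used by \citet{gromov}. Our contribution lies in their combination and in the choice of $Q$ and $G$.

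\begin{example}\label{ex:noise}
Additive Gaussian noise cannot replace these mappings. Let $F=|Y|^2$, which is proportional to the maximum likelihood estimate of a scale factor in $C_Y$. Let $W=Y+Z$ with independent Gaussian $Z$ of any covariance, and put $P=\Cov[Y|W]$. Then $\Var F=2n$ and $\Var\E[F|W]=2\Tr[(I-P)^2]$. Averaging (\ref{constraint}) with $H=\alpha R$ gives $\Tr[(I-P)^2]\le\alpha n$. Hence $\mathcal D=\Tr P\ge(1-\sqrt\alpha)n$. By Theorem \ref{th:finite}, the price over all data-only mappings is at most $4$, for every $n$.
\end{example}

\subsection{Kernel-based constraints and infinitely many sensitive inputs}

Now let $S$ be arbitrary. We assume that
\begin{equation}\label{diag}
R(s,s')=\sum_j\kappa_j\phi_j(s)\phi_j(s'),\qquad \kappa_1\ge\kappa_2\ge\cdots>0,
\end{equation}
where the $\phi_j$ are orthonormal in $\mathcal N_H(S)$. A finite sequence $(\kappa_j)$ is padded with zeros. The assumption covers every finite $S$ with nonsingular $H$, and every case in which $\mathcal N_R(S)$ embeds compactly in $\mathcal N_H(S)$. It also covers $H=\alpha R$ with $\alpha>0$ when $\mathcal N_R(S)$ is separable.

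Put $T_j=\sum_{l\ge j}\kappa_l$. For $t>0$ define
\[
h(t)=\#\{i:\kappa_i>t\},\qquad k_i(t)=\#\{j:\kappa_iT_j>t^2i\},\qquad N(t)=\sum_{i\le h(t)}k_i(t).
\]
The parameter $t$ only rescales the tolerance: $N(t)$ is the value of $N(1)$ for the kernel $tH$. If $\kappa_1\le1$, the constraint is vacuous and both prices vanish. Otherwise we have our main result.

\begin{theorem}\label{th:main}
Assume (\ref{diag}) and $\kappa_1>1$.
\begin{enumerate}[1)]
\item If $\sum_j\kappa_j=\infty$, then $\Pi=\Pi^\circ=\infty$.
\item If $\sum_j\kappa_j<\infty$, then for a universal constant $t_0>0$,
\[
c\,N(4)\le\Pi\le C\,N(t_0)<\infty .
\]
\end{enumerate}
\end{theorem}

For an informed owner, the first term of the sum $N$ takes the place of the whole sum.

\begin{theorem}\label{th:informed}
Assume (\ref{diag}), $\kappa_1>1$ and $\sum_j\kappa_j<\infty$, and let $k=k_1(1/2)$. Then
\[
\Pi^\circ\le Ck\log\big(1+\min\{k,\kappa_1\}\big).
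\]
If $\kappa_1>4$, then also $\Pi^\circ\ge k_1(4)/4$.
\end{theorem}

The condition $\sum_j\kappa_j<\infty$ is known as nuclear dominance. It governs whether a GP with covariance $R$ has a version with paths in $\mathcal N_H(S)$ \citep{driscoll,lukic}. Here it decides whether privacy has a price bounded in the sample size.

Two benchmarks show what causes the dependence on the tail sums $T_j$. First, for features jointly Gaussian with $Y$, the worst-case price is
\begin{equation}\label{linear}
\Pi^{\rm lin}=\sum_j(1-1/\kappa_j)^+ .
\end{equation}
Indeed, in the coordinates $F(s)=\sum_jF_j\phi_j(s)$ of the centered process, $\E[(F_j)_j|Y]=BY$ with $BB^T\le\diag(\kappa_j)$. The noise covariance $(B^TB-I)^+$ of \citet{tuo} then gives distortion at most (\ref{linear}), and the features $F_j=\sqrt{\kappa_j}\,Y_j$ show that this cannot be improved. Second, if (\ref{constraint}) is required only in expectation, it suffices to freeze the means of those $F_i$ with $\kappa_i>1$. By Lemma \ref{lem:mask} this costs at most $2h(1)$. Small eigenvalues therefore matter only when non-Gaussian dependence and the almost sure requirement occur together.

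\section{Illustrations}\label{sec:ex}

Let $S$ be a circle. Let $R$ be a periodic Mat\'ern kernel of smoothness $\nu$, and let $H$ be $\delta$ times one of smoothness $\nu'<\nu$. Then $\kappa_j\asymp j^{-\beta}/\delta$ with $\beta=2(\nu-\nu')$. For small $\delta$, the price is finite exactly when $\nu>\nu'+1/2$. In that case $T_j\asymp j^{1-\beta}/\delta$, so for fixed $t$,
\[
k_i(t)\lesssim(\delta^{-2}i^{-\beta-1})^{1/(\beta-1)},
\]
with a matching lower bound at $i=1$. These bounds are summable in $i$, which determines the order of both prices.

If instead $\kappa_j=e^{-j}/\delta$, put $\ell=\log(1/\delta)$. Then $h(t)\asymp\ell$ and $h(t)+1-i\le k_i(t)\lesssim\ell$, so $N(t)\asymp\ell^2$. Table \ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Eigenvalues & $\Pi^{\rm lin}$ & $\Pi^\circ$ & $\Pi$\\
\midrule
$k$ eigenvalues equal to $2$ & $k$ & $k$ & $k^2$\\
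$e^{-j}/\delta$ & $\ell$ & between $\ell$ and $\ell\log\ell$ & $\ell^2$\\
$j^{-\beta}/\delta$, $\beta>1$ & $\delta^{-1/\beta}$ & $\delta^{-2/(\beta-1)}$ & $\delta^{-2/(\beta-1)}$\\
$j^{-\beta}/\delta$, $0<\beta\le1$ & $\delta^{-1/\beta}$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Orders of the worst-case prices for small $\delta$. Constants may depend on $\beta$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The upper bounds give a utility guarantee that can be computed from the two kernels alone, before the design or the form of the features is specified. The lower bounds are worst-case statements, and a particular feature process may be much cheaper. Privacy is understood here as control of the posterior covariance under a known joint law. It does not imply independence between the release and the features.

Two questions are left open. Our mappings use optimal transport and the Borsuk--Ulam theorem, and we give no efficient implementation. We also do not know whether the logarithm in Theorem \ref{th:informed} is necessary. Its simplest instance is whether an informed owner can preserve the covariance of $k$ features exactly at distortion $O(k)$.

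\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Preliminaries}

We use the following standard facts.
\begin{enumerate}[(F1)]
\item Any law $\nu$ on $\RR^n$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,{\rm KL}(\nu\|\gamma)$ \citep{talagrand}.
\item The law $\gamma$ conditioned on a convex set has covariance at most $I$ \citep{brascamp}. Each centered linear functional $Z$ of it is log-concave, and so $(\E|Z|)^2\ge c\,\E Z^2$ \citep{borell}.
\item A list of $q$ polynomials of degree at most two on $\RR^k$ has at most $(Cq)^k$ sign vectors in $\{-,0,+\}^q$ \citep{warren,pollack}.
\item For $U\in\RR^p$ and an independent standard Gaussian $Z$, we have $\mathcal I(U;U+\sigma Z)\le\frac p2\log\{1+\E|U|^2/(p\sigma^2)\}$. This bound increases with $p$.
\item A standard Gaussian matrix $Z$ with at most $q$ rows and $q$ columns has $\E\|Z\|^2\le Cq$.
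\end{enumerate}

\paragraph{Reduction to coordinates.} Center $F$ and assume (\ref{diag}). The map $F(s)\mapsto(\sqrt{\kappa_j}\phi_j(s))_j$ extends to an isometry from the closed span of $F$ into $\ell^2$, indexed by the nonzero eigenvalues. It is onto, because $\sum_jx_j\sqrt{\kappa_j}\phi_j=0$ forces $x=0$. Hence $F(s)=\sum_jF_j\phi_j(s)$ in $L^2$, with centered uncorrelated $F_j$ of variances $\kappa_j$. Conversely, any such sequence defines a process with covariance $R$.

For a finite combination $g=\sum_sw_sH(\cdot,s)$, we have $\sum_sw_sF(s)=\sum_j\langle g,\phi_j\rangle F_j$, and the tolerance for this combination is $\|g\|_{\mathcal N_H}^2$. These $g$ are dense in $\mathcal N_H(S)$, and conditional variance is continuous from $L^2$ to $L^1$. With Bessel's inequality, this shows that (\ref{constraint}) is equivalent to
\begin{equation}\label{coord}
\Var\Big[\sum_jx_jF_j\,\Big|\,W\Big]\ge\sum_j(\kappa_j-1)x_j^2\quad\text{a.s., for all finitely supported }x.
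\end{equation}

\section{Proof of Lemma \ref{lem:mask}}

\paragraph{Constant $Q$.} Replace $G$ by $\E[G|Y]-\E G$. If $n\le p$, take $W$ independent of everything else. Otherwise we construct nested finite partitions $\mathcal P_l$ of $\RR^n$ into convex cells on which $G$ integrates to zero, starting from $\mathcal P_0=\{\RR^n\}$.

Let $A$ be a cell, with conditional mean $b$ and covariance $\Gamma$. On the unit sphere of the span of the $p+1$ leading eigenvectors of $\Gamma$, the map
\[
u\mapsto\int_{A\cap\{u^T(y-b)>0\}}G\,d\gamma\in\RR^p
\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $u$. Cut $A$ by the corresponding hyperplane. Both halves have positive mass, and $G$ integrates to zero on each.

With $Z=u^T(Y-b)$, the cut lowers the average trace of the covariance within $A$ by at least $(\E[|Z|\mid A])^2$. By (F2), this is at least $c\lambda_{p+1}(\Gamma)\ge c(\Tr\Gamma-p)/n$. Cutting every cell, we find that $v_l=\E\Tr\Cov[Y|\mathcal P_l]$ is nonincreasing and satisfies $v_{l+1}\le v_l-c(v_l-p)/n$. Hence $\lim v_l\le p$.

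Let $\mathcal P$ be the $\sigma$-field generated by all the partitions. Then $\E\Tr\Cov[Y|\mathcal P]\le p$, and $\E[G|\mathcal P]=0$ by martingale convergence. Let $W$ be a conditionally independent copy of $Y$ given $\mathcal P$. It satisfies $W\sim\gamma$, $\E[G|W]=0$ and $\E|Y-W|^2\le2p$.

\paragraph{Finitely valued $Q$.} Apply (F1) conditionally on $Q$. This gives $Y'\sim\gamma$ independent of $Q$, with $\E|Y-Y'|^2\le2\mathcal I(Y;Q)$. On each event $\{Q=q\}$, apply the first case to $(Y',G)$. The triangle inequality in $L^2$ gives the bound.

\paragraph{General $Q$.} Take nested finite partitions generating the Borel sets of the range of $Q$, and construct $W_l$ for the $l$-th quantization of $Q$. Quantization does not increase mutual information. The laws of $(Y,Q,W_l)$ are tight, so let $(Y,Q,W)$ have a subsequential limit law. The distortion bound passes to the limit by lower semicontinuity.

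Fix a cell $B$ of one of the partitions, and let $g(Y,Q)$ be either $1_B(Q)$ or $1_B(Q)\E[G|Y,Q]$. For bounded continuous $\psi$ and large $l$, we have $\E[g\,\psi(W_l)]=\E g\int\psi\,d\gamma$. This identity passes to the limit, since the law of $(Y,Q)$ is fixed and $g$ can be approximated in $L^1$ by bounded continuous functions. Generating $W$ from its conditional law given $(Y,Q)$ proves the lemma. \qed

\section{The upper bound in Theorem \ref{th:main}}

Assume $\sum_j\kappa_j<\infty$. For any $t$ with $h=h(t)\ge1$, write $k_i=k_i(t)$, $N=N(t)$, $D=\lfloor\log_2h\rfloor$ and $a_m=\kappa_{2^m}$. The sequence $k_i$ is nonincreasing. Also $k_i\ge h+1-i$ for $i\le h$, because $T_j>t(h+1-j)$ for $j\le h$. Consequently
\begin{equation}\label{count}
h^2\le2N,\qquad N\le\sum_{m=0}^D2^mk_{2^m}\le2N .
\end{equation}
Now let $0<t<1/2$. None of the constants below depends on $t$.

\paragraph{Grouping the coordinates.} Put $n_m=\max\{h,k_{2^m}\}$, so that $\sum_m2^mn_m\le6N$. Define the integer intervals $J_0=(n_0,\infty)$ and $J_m=(n_m,n_{m-1}]$ for $1\le m\le D$. Set
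\[
\xi_i=F_i/\sqrt{\kappa_i}\quad(i\le h),\qquad \eta_j=\sqrt{a_m}\,F_j\quad(j\in J_m).
\]
By the definition of $k_{2^m}$,
\begin{equation}\label{energy}
\sum_{j\in J_m}\E\eta_j^2\le a_mT_{n_m+1}\le t^22^m .
\end{equation}
We shall construct $W$ with $\|\E[\eta\xi^T|W]\|\le Ct$ almost surely.

\paragraph{A factorization.} Let $\eta'$ consist of the coordinates in $J_1\cup\dots\cup J_D$. Put
\[
A=\E[\xi\xi^T|Y]^{1/2},\qquad L=\E[\eta'\xi^T|Y]A^\dagger,
\]
where $\dagger$ denotes the pseudoinverse. Then
\begin{equation}\label{factor}
AA^T=\E[\xi\xi^T|Y],\qquad LA^T=\E[\eta'\xi^T|Y].
\end{equation}
The squared norm of row $j$ of $L$ is that of the conditional $L^2$ projection of $\eta_j$ onto the span of the $\xi_i$. It is therefore at most $\E[\eta_j^2|Y]$. If $L_m$ denotes the rows in $J_m$, then (\ref{energy}) gives $\E\|L_m\|_{\rm HS}^2\le t^22^m$.

These properties survive multiplication of $A$ and $L$ on the right by the same orthogonal matrix depending on $Y$. We choose this change of basis of $\RR^h$ so that, for each $d\le D$, the span of the first $\min\{h,2^{d+2}\}$ basis vectors contains the leading $\lfloor2^{(m+d)/2}\rfloor$ right singular vectors of every $L_m$ with $1\le m\le d$. These lists of vectors are nested in $d$, and have length at most $\sum_{m\le d}2^{(m+d)/2}<2^{d+2}$. Thus the Gram--Schmidt procedure, applied to Borel choices of singular vectors, gives such a basis.

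Divide the columns $1,\ldots,h$ into the groups $B_0=[1,4]$ and $B_d=(2^{d+1},2^{d+2}]$ for $1\le d\le D$. Let $L_{m,d}$ be the block of $L$ with rows $J_m$ and columns $B_d$, omitting empty blocks. For $d>m$, the basis vectors in $B_d$ are orthogonal to the leading $\lfloor2^{(m+d-1)/2}\rfloor$ right singular vectors of $L_m$. Hence
\begin{equation}\label{far}
\E\|L_{m,d}\|^2\le2^{-(m+d-1)/2}\,\E\|L_m\|^2_{\rm HS}\le\sqrt2\,t^22^{-(d-m)/2}.
\end{equation}

\paragraph{The summary.} We approximate $L$ in operator norm by adding Gaussian noise, an idea familiar from the dual Sudakov inequality \citep{pajor}. Define a matrix $Q$ by $Q_{m,d}=0$ for $d>m$, and
\[
Q_{m,d}=L_{m,d}+\sigma_{m,d}Z_{m,d},\qquad \sigma_{m,d}^2=t^22^{-(m-d)/2}/n_{m-1}\qquad(d\le m).
\]
Here the $Z_{m,d}$ are standard Gaussian matrices, independent of each other and of $(Y,F)$. Each has at most $n_{m-1}$ rows and at most $h\le n_{m-1}$ columns. By (F5) and (\ref{far}), the error $\Delta=L-Q$ satisfies
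\begin{equation}\label{error}
\E\|\Delta_{m,d}\|^2\le Ct^22^{-|m-d|/2}\qquad\text{for all }m,d .
\end{equation}
Block $(m,d)$ has at most $2^{d+2}n_{m-1}$ entries. The noises are independent, so (F4) gives
\[
\mathcal I(Y;Q)\le\sum_{m=1}^D\sum_{d=0}^m2^{d+1}n_{m-1}\log\big(1+2^{3(m-d)/2}\big)\le C\sum_{m=1}^D2^mn_{m-1}\le CN .
\]

\paragraph{The release.} Let $G$ list the following variables:
\begin{itemize}
\item $F_i$ for $i\le h$;
\item $F_iF_j$ for $i\le\min\{h,2^{m+1}\}$ and $j\le n_m$, for each $0\le m\le D$;
\item the entries of $A$, the numbers $\|\Delta_{m,d}\|^2$, and $\sum_{j\in J_0}\eta_j^2$.
\end{itemize}
They are integrable, and by (\ref{count}) there are at most $CN$ of them. Lemma \ref{lem:mask} gives $W$ with $\mathcal D(W)\le CN$. This mapping is data-only, because $Q$ is generated from $Y$ and independent noise.

We have $\E[\xi|W]=0$ and $\E[\xi\xi^T|W]=I$. Since $F$ and $W$ are conditionally independent given $Y$, (\ref{factor}) yields $\E[AA^T|W]=I$ and $\E[\eta'\xi^T|W]=\E[LA^T|W]$. Moreover
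\[
\E[QA^T|W]=\E\big[Q\,\E[A|Q]^T\,\big|\,W\big]=\E[QA^T].
\]
As $\E[\eta'\xi^T]=0$, it follows that
\begin{equation}\label{cross}
\E[\eta'\xi^T|W]=\E[\Delta A^T|W]-\E[\Delta A^T].
\end{equation}
Let $x$ and $z=(z_m)_{1\le m\le D}$ be unit vectors, with $z_m$ indexed by $J_m$. By the choice of $G$, (\ref{error}) also holds conditionally on $W$. The Cauchy--Schwarz, Minkowski and Young inequalities give
\[
\big(\E[z^T\Delta A^Tx|W]\big)^2\le\E\big[|\Delta^Tz|^2\,\big|\,W\big]\le Ct^2\sum_d\Big(\sum_m2^{-|m-d|/4}|z_m|\Big)^2\le Ct^2 .
\]
So the first term on the right of (\ref{cross}) has norm at most $Ct$, and so does its expectation. For the rows in $J_0$, the Cauchy--Schwarz inequality and $\E[\sum_{j\in J_0}\eta_j^2|W]\le t^2$ give norm at most $t$. Thus $\Xi=\E[\eta\xi^T|W]$ satisfies $\|\Xi\|\le Ct$ almost surely.

\paragraph{Removing the weights.} Let $i\le h<j$. If $j\le n_D$, then $\Cov[F_j,F_i|W]=0$ by the choice of $G$. If $j\in J_m$, this covariance equals $\sqrt{\kappa_i/a_m}\,\Xi_{ji}$. When $\kappa_i>a_m$ we have $m\ge1$, $i<2^m$ and $j\le n_{m-1}$, so again $\Xi_{ji}=0$. For every $j\in J_m$, therefore,
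\[
\Cov[F_j,F_i|W]=e^{-|\log\kappa_i-\log a_m|/2}\,\Xi_{ji}=\int a_m^{-\mathrm i\omega}\,\Xi_{ji}\,\kappa_i^{\mathrm i\omega}\,d\rho(\omega),
\]
where $\mathrm i=\sqrt{-1}$ and $\rho$ is the Cauchy law with scale $1/2$. This is an average of copies of $\Xi$ multiplied on both sides by diagonal unitary matrices. Its norm is at most $Ct$.

Finally, split a finitely supported $x$ into $x'=(x_i)_{i\le h}$ and $x''=(x_j)_{j>h}$. We obtain
\[
\Var\Big[\sum_jx_jF_j\,\Big|\,W\Big]\ge\sum_{i\le h}\kappa_ix_i^2-2Ct|x'||x''| .
\]
Take $t=t_0<1/2$ with $2Ct_0\le1$. Since $\kappa_j\le1/2$ for $j>h$ and $|x'||x''|\le|x|^2/2$, this implies (\ref{coord}). \qed

\section{The upper bound in Theorem \ref{th:informed}}

\begin{lemma}\label{lem:exact}
Let $Y\sim\gamma$ and a square-integrable $U\in\RR^k$ be jointly distributed. There is a message $W$, generated from $(Y,U)$, with $\E[U|W]=\E U$, $\E[UU^T|W]=\E[UU^T]$ and $\mathcal D(W)\le Ck\log(2k)$.
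\end{lemma}

\begin{proof}
Consider the $p=k(k+3)/2$ monomials of degrees one and two in $U$, centered under the original law $\mu_0$ of $(Y,U)$. We describe one round of a rejection scheme. It starts from a law $\mu\le\Lambda\mu_0$ under which these polynomials still have mean zero. If they all vanish $\mu$-almost surely, we release $Y$ and stop.

Otherwise, Auerbach's lemma gives a basis $g=(g_i)$ of their span in $L^1(\mu)$ such that
\[
\E_\mu|g_i|=1,\qquad \E_\mu|x^Tg|\ge|x|_\infty\quad\text{for all }x .
\]
Let $Q=(\lfloor4pg_i\rfloor)_i$ and $\tilde g_i=(Q_i+1/2)/(4p)$, so that $|x^T(g-\tilde g)|\le|x|_\infty/8$. The positive integer $J=1+\lfloor|g|_\infty\rfloor$ has mean at most $p+1$, and hence entropy at most $1+\log(p+1)$. Given $J$, the vector $Q$ is determined by the signs of the polynomials $4pg_i-l$ for integers $|l|\le4pJ$. There are at most $9p^2J$ of these. By (F3) and Jensen's inequality, $Q$ has entropy at most $Ck\log(2k)$.

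Given $Q=q$, the law of $Y$ has density at most $\Lambda/\mu(Q=q)$ with respect to $\gamma$. By (F1), there is $Y'\sim\gamma$ independent of $Q$ with
\begin{equation}\label{round}
\E_\mu|Y-Y'|^2\le2\log\Lambda+Ck\log(2k).
\end{equation}
Comparing $g$ with $\tilde g$, which is independent of $Y'$, gives
\[
|\E_\mu[x^Tg|Y']|\le|x|_\infty/4,\qquad \E_\mu\big[|x^Tg|\,\big|\,Y'\big]\ge3|x|_\infty/4 .
\]
Hence the function
\[
x\mapsto\E_\mu\Big[x^Tg+\tfrac12\sqrt{1+(x^Tg)^2}\,\Big|\,Y'\Big]
\]
is strictly convex and at least $|x|_\infty/8$. It has a unique minimizer $x(Y')$, which is measurable. At this minimizer put
\[
\pi=\frac12+\frac{x^Tg}{4\sqrt{1+(x^Tg)^2}}\in[1/4,3/4].
\]
The first-order condition reads $\E_\mu[\pi g|Y']=0$.

Accept with probability $\pi$, and in that case release $Y'$ and the number of the round. The posterior mean of $g$ is then zero. Given rejection, $(Y,U)$ has a law $\mu'\le3\mu$ under which $g$ again has mean zero. Discard $Y'$ and start a new round from $\mu'$. Round $l=0,1,\ldots$ is reached with probability at most $(3/4)^l$ and has $\Lambda=3^l$. Summing (\ref{round}) with these weights proves the lemma.
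\end{proof}

Let $k=k_1(1/2)\ge1$, and split the coordinates into $F'=(F_j)_{j\le k}$ and $F''=(F_j)_{j>k}$. Then $\kappa_1T_{k+1}\le1/4$, and so $\kappa_j\le1/4$ for $j>k$. Split $x$ in the same way. To prove (\ref{coord}), it suffices to obtain
\begin{equation}\label{enough}
\Var[x^TF|W]\ge\sum_{j\le k}\kappa_jx_j^2-\tfrac14|x'|^2-|x'||x''|,
\end{equation}
because $|x'||x''|\le\frac34|x|^2$. We give two mappings that do so.

First, apply Lemma \ref{lem:exact} to $U=(F',|F''|)$. The posterior covariance of $F'$ equals its prior covariance, and $\E[|F''|^2\mid W]=T_{k+1}$. The cross term in the variance is at most $2\sqrt{\kappa_1T_{k+1}}\,|x'||x''|\le|x'||x''|$ in absolute value. This gives (\ref{enough}) at distortion $Ck\log(1+k)$.

Second, apply Lemma \ref{lem:mask} with $G=(F',|F''|^2)$ and $Q=F'+Z/2$, where $Z$ is an independent standard Gaussian vector. By (F4), $\mathcal I(Y;Q)\le\frac k2\log(1+4\kappa_1)$. The vector $\E[F'|Q,W]=\E[F'|Q]$ is independent of $W$. Its covariance lies between $\Cov F'-I/4$ and $\Cov F'$, since $Q$ estimates $F'$ with error covariance $I/4$. Now use
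\[
\Var[x^TF|W]\ge\Var\big[\E[x^TF|Q,W]\,\big|\,W\big]
\]
and bound the cross term as before. This gives (\ref{enough}) at distortion $Ck\log(1+\kappa_1)$. The better of the two mappings proves the claim. \qed

\section{The lower bounds}

\paragraph{One block.} Fix an integer $r\ge1$, a number $a>1$, and finitely many numbers $u_j\ge0$ with sum $\theta>0$. Arrange some of the data as a standard Gaussian matrix $\mathbf Y$ with $r$ columns, and put $L=\diag(\sqrt{u_j/r})\mathbf Y$. Let $\xi$ be a vector of $r$ independent random signs, independent of $Y$. The features $(\sqrt a\,\xi,\,L\xi)$ are centered and uncorrelated, with variances $a$ and $u_j$.

Suppose that the mapping is data-only, or that $r=1$. In either case, with $\bar L=\E[L|W]$, the posterior second moment matrix of these features is
\[
\begin{pmatrix}aI&\sqrt a\,\bar L^T\\ \sqrt a\,\bar L&\E[LL^T|W]\end{pmatrix}.
\]
It dominates the posterior covariance. Thus (\ref{coord}) and a Schur complement give $a\bar L\bar L^T\le I+\E[LL^T|W]$. Take the trace against the projection onto the range of $\bar L$, which has rank at most $r$. After taking expectations,
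\begin{equation}\label{block}
a\,\E\|\bar L\|_{\rm HS}^2\le r+\theta .
\end{equation}
Since $\E\|L-\bar L\|^2_{\rm HS}=\theta-\E\|\bar L\|^2_{\rm HS}$, the distortion on this block satisfies
\begin{equation}\label{blockcost}
\E\big\|\mathbf Y-\E[\mathbf Y|W]\big\|^2_{\rm HS}\ge\frac{r}{\max_ju_j}\Big(\theta-\frac{r+\theta}a\Big).
\end{equation}

For data-only mappings, we may place independent blocks on disjoint sets of feature coordinates, provided the variance used at coordinate $j$ is at most $\kappa_j$. Independent noise supplies the missing variance and leaves $\Cov F-\Cov[F|W]$ unchanged. The blocks use disjoint data, so their bounds (\ref{blockcost}) add.

\paragraph{The lower bound in Theorem \ref{th:main}, part 2.} Take $t=4$ and the notation of (\ref{count}). We may assume $h\ge1$. If $h\ge2$, use one block with $r=\lfloor h/2\rfloor$, $a=4$, and $r$ values $u_j=4$. It costs at least $r^2/2$. If $h=1$, a linear feature costs at least $3/4$. In both cases
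\begin{equation}\label{hsq}
\Pi\ge h^2/18 .
\end{equation}

Now write $n_m=k_{2^m}$, $n_{-1}=\infty$, $\theta_m=16\cdot2^m/a_m$ and $\theta_{-1}=0$. Then
\[
T_{n_m}>\theta_m\ge T_{n_m+1},\qquad\theta_{m-1}\le\theta_m/2 .
\]
For each level $m$ with $n_m>2h$, we build a block on the integer intervals
\[
I_m=(2^{m-1},2^m]\subset[1,h],\qquad R_m=(n_m/2,n_{m-1}]\subset(h,\infty).
\]
There are finitely many numbers $u_j\le\min\{\kappa_j,\theta_m/n_m\}$, with $j\in R_m$, whose sum is $\theta=\theta_m/2$. Indeed, if $\kappa_{n_m}\ge\theta_m/n_m$, the indices in $(n_m/2,n_m]$ suffice. Otherwise all eigenvalues with indices in $[n_m,n_{m-1}]$ are below $\theta_m/n_m$, and their sum exceeds $\theta_m-\theta_{m-1}\ge\theta_m/2$.

Use $a=a_m>4$ on the $r=|I_m|\in[2^{m-1},2^m]$ coordinates of $I_m$. Then $(r+\theta)/a\le\theta/8+\theta/4$. By (\ref{blockcost}), this block costs at least $2^mn_m/8$.

It remains to select disjoint blocks. The sets $I_m$ are already disjoint. By (\ref{count}), the sum of $2^mn_m$ over the levels with $n_m>2h$ is at least $N-4h^2$. Classify these levels by $\lfloor\log_2n_m\rfloor$, and keep the largest $m$ in each class. This retains at least a quarter of the sum. Then keep every third occupied class, choosing the best of the three possible starting points. This retains at least a third of what is left.

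If $e_1<e_2<e_3<e_4$ are consecutive occupied classes, the set $R_m$ from class $e_1$ lies below $2^{e_2+1}$. The set from class $e_4$ lies above $2^{e_4-1}\ge2^{e_2+1}$. So the retained blocks are disjoint, and $\Pi\ge(N-4h^2)/96$. Together with (\ref{hsq}), this gives $N(4)\le168\,\Pi$. \qed

\paragraph{Theorem \ref{th:main}, part 1, and the lower bound in Theorem \ref{th:informed}.} Suppose that $\Pi^\circ<b<\infty$. Let $\xi$ be a random sign independent of $Y$. Take $F_1=\sqrt{\kappa_1}\,\xi$ and $F_j=\sqrt{\kappa_j}\,\xi Y_j$ for $2\le j\le n$, with independent noise in the remaining coordinates. Choose an informed release satisfying (\ref{coord}) with $\mathcal D<b$.

Fix $\epsilon\in(0,1)$, and let $J$ consist of those $2\le j\le n$ with $\E\Var[Y_j|W]\le\epsilon$. At most $b/\epsilon$ indices are omitted. Apply (\ref{block}) with $r=1$ to the coordinates $\{1\}\cup J$. This gives $\{\kappa_1(1-\epsilon)-1\}\sum_{j\in J}\kappa_j\le1$. If $\kappa_1(1-\epsilon)>1$, the monotonicity of $(\kappa_j)$ and the limit $n\to\infty$ yield
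\[
\{\kappa_1(1-\epsilon)-1\}\,T_{\lfloor b/\epsilon\rfloor+2}\le1 .
\]
For $\kappa_1>1$, a small $\epsilon$ shows that $\sum_j\kappa_j<\infty$. As $\Pi\ge\Pi^\circ$, this proves part 1 of Theorem \ref{th:main}.

For $\kappa_1>4$, take $\epsilon=1/2$. Then $\kappa_1T_{\lfloor2b\rfloor+2}\le4$, so $k_1(4)\le2b+1$. Let $b$ decrease to $\Pi^\circ$. A linear feature shows that $\Pi^\circ\ge3/4$, and therefore $k_1(4)\le4\Pi^\circ$. \qed

\section{Proof of Theorem \ref{th:finite}}

Apply Lemma \ref{lem:mask} with constant $Q$, taking for $G$ the $k(k+3)/2$ monomials of degrees one and two in $F$. This gives $\Pi\le k(k+3)$. The upper bound on $\Pi^\circ$ is Lemma \ref{lem:exact} when $\alpha=0$. When $\alpha>0$, it follows from Theorem \ref{th:informed} with $\kappa_1=\dots=\kappa_k=1/\alpha$.

By monotonicity, it suffices to prove the lower bounds at $\alpha=1/2$, where $\kappa_j=2$. The features $F_j=\sqrt2\,Y_j$ force $\Var[Y_j|W]\ge1/2$, so $\Pi\ge\Pi^\circ\ge k/2$. For $k\ge2$, use (\ref{blockcost}) with $r=\lfloor k/2\rfloor$, $a=2$, and $r$ values $u_j=2$. This gives $\Pi\ge r^2/4\ge k^2/36$. \qed

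\end{document}
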